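# Which Transportation Costs Admit a Central Limit Theorem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be continuous and non-decreasing with $C(0)=0$, and let $T_c$ be the transportation distance on the line with cost $C(|x-y|)$. We determine exactly those $C$ for which any two centered laws of unit variance at finite distance have normalized convolution powers whose distance tends to zero. They are also exactly the functions for which a finite $C$-moment forces the $C$-moments in the CLT to converge to a finite Gaussian moment. For a single law, and any cost with $\log(1+C(x))=o(x^2)$, we give a criterion for the CLT in $T_c$ which is necessary and sufficient unless an explicit index equals one. Finally, we construct one convex cost, of arbitrarily slow superpolynomial growth, such that for every set of positive integers some law satisfies the CLT in $T_c$ along that set and is at infinite distance from the Gaussian law off it.

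## 1 Introduction

A *cost* is a continuous non-decreasing function $C:[0,\infty)\to[0,\infty)$ with $C(0)=0$. Put $c(x,y)=C(|x-y|)$. For two laws $\mu,\nu$ on $\mathbf R$, let
$$T_c(\mu,\nu)=\inf \mathbf E\,C(|X-X'|),\tag{1}$$
where $(X,X')$ runs over the couplings of $\mu$ and $\nu$. Call a law, or a random variable, *standard* if it has mean zero and variance one. Let $X,X_1,X_2,\dots$ be independent with law $\mu$, let $S_n=X_1+\dots+X_n$, and let $\mu_n$ be the law of $Y_n=S_n/\sqrt n$. We write $\gamma$ for the law of a standard Gaussian variable $Z$.

For standard $\mu$ and $C(x)=x^p$, $p\ge2$, Johnson and Samworth [10] showed that $T_c(\mu_n,\gamma)\to0$ if $\mathbf E|X|^p<\infty$. Ekisheva and Houdré [6] considered arbitrary costs. Their Theorem 3(i) covers $C(x)=O(x^p)$ under the same moment assumption. Their Theorem 3(ii) concerns faster costs, and assumes $\mathbf EC(4\sqrt2|Z|)<\infty$ and $\sum_kk^k\mathbf EX^{2k}<\infty$. As printed, the last assumption excludes every non-degenerate law, because $\mathbf EX^{2k}\ge(\mathbf EX^2)^k$.

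Later work has produced rates of convergence for regular costs. Rio [12] and Bobkov [3] treat powers, Dedecker, Merlevède and Rio [5] treat classes of convex costs, and Jirak [9] treats powers with logarithmic factors. Exponential costs appear in [12] and in Zaitsev [13].

The closest results for general weights that we know are those of Kruglov [11] and of de Acosta and Giné [1]. They reduce the convergence of $\mathbf E\varphi(Y_n)$ to a condition of Lindeberg type when $\varphi(x+y)\le K\varphi(x)\varphi(y)$. This assumption forces both regularity and at most exponential growth. Norm inequalities for independent sums in Orlicz and other rearrangement invariant spaces (see Braverman [4]) reach some faster weights, but they determine the weight only up to a dilation.

We ask how far the CLT of [6] can be extended with no regularity assumed on $C$. By analogy with Barron's entropic CLT [2], one might expect a distance that is finite once to tend to zero. There are two obstructions: a single summand may be very large, or all $n$ summands may be large together. Our results show that these two cases decide the question.

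- Theorem 1 treats a given law and any cost with $\log(1+C(x))=o(x^2)$, apart from one borderline value of an index.
- Theorem 2 identifies, among all costs and with no borderline left over, those for which $T_c(\mu,\nu)<\infty$ implies $T_c(\mu_n,\nu_n)\to0$ for all standard $\mu,\nu$.
- Theorem 3 computes, for every cost, the infimum of the $\lambda$ for which $\mathbf EC(\lambda|X|)<\infty$ guarantees the CLT in $T_c$.
- Theorem 4 shows that, just beyond polynomial growth, the set of $n$ with $T_c(\mu_n,\gamma)<\infty$ can be arbitrary.
- Theorem 5 gives the exact class of costs for which a finite $C$-moment suffices for $m$-dependent sequences. It is strictly smaller than for independent ones.

All proofs are in Section 4.

## 2 Criteria for Convergence

Since second moments are always assumed finite, it is convenient to work with
$$G(x)=1+x^2+C(x),\qquad g(x)=\log G(x).$$
The growth condition that we use is
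$$g(x)=o(x^2)\quad\text{as }x\to\infty.\tag{A}$$
The effect of one large summand is described by the Lindeberg type condition
$$L(r):=r^2\,\mathbf E\big[C(|X|/r);\,|X|>r\big]\to0\quad\text{as }r\to\infty.\tag{L}$$
To describe the effect of $n$ large summands, set $N(x)=-\log\mathbf P(|X|\ge x)\in[0,\infty]$ and
$$\theta=\limsup_{t,x\to\infty}\frac{g(tx)}{t^2N(x)}\in[0,\infty].\tag{2}$$
Here and below, $t,x\to\infty$ means $\min(t,x)\to\infty$.

**Theorem 1.** *Let $\mu$ be standard and let $C$ be a cost.*

(i) *If* (A) *and* (L) *hold and $\theta<1$, then $T_c(\mu_n,\gamma)\to0$.*

(ii) *If* (A) *holds and $T_c(\mu_n,\gamma)\to0$, then* (L) *holds and $\theta\le1$.*

(iii) *If $\mu$ is not sub-Gaussian, that is, $\liminf_{x\to\infty}N(x)/x^2=0$, then $T_c(\mu_n,\gamma)\to0$ implies* (A).

**Remark 1.** Chebyshev's inequality gives $N(x)\ge2\log x$. Hence $\theta=0$ for every polynomially bounded cost, and (L) alone is then necessary and sufficient. This contains Theorem 3(i) of [6]. When $\theta=1$, both convergence and divergence occur (Example 2). We do not treat individual sub-Gaussian laws with costs that violate (A).

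To obtain a statement valid for all laws, we express the two obstructions in terms of $C$ alone. The first condition is that, for some $K$,
$$\frac{G(x)}{x^2}\le K\,\frac{G(y)}{y^2}\qquad\text{for }1\le x\le y.\tag{B}$$
The second is that, for some $K$ and $n_0$,
$$C\Big(\frac{x_1+\dots+x_n}{\sqrt n}\Big)\le K^nG(x_1)\cdots G(x_n)\qquad\text{for }n\ge n_0,\ x_1,\dots,x_n\ge0.\tag{M}$$

**Theorem 2.** *For any cost $C$, the following are equivalent.*

(a) *$T_c(\mu_n,\nu_n)\to0$ for all standard $\mu,\nu$ with $T_c(\mu,\nu)<\infty$.*

(b) *$\mathbf EC(|Y_n|)\to\mathbf EC(|Z|)<\infty$ for every standard $X$ with $\mathbf EC(|X|)<\infty$.*

(c) *Conditions* (A), (B) *and* (M) *hold.*

**Remark 2.** Taking $\nu=\gamma$, we see that under (c) the finiteness of $T_c(\mu,\gamma)$ implies $T_c(\mu_n,\gamma)\to0$. In particular, $\mathbf EC(|X|)<\infty$ suffices. Indeed, in the quantile coupling $|X-Z|\le\max(|X|,|Z|)$ unless the signs differ, and on that event both variables are bounded. The necessity of (M) in (a) is proved with a non-Gaussian $\nu$, and we do not claim it when $\nu=\gamma$ is fixed.

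**Remark 3.** Suppose that $h=\log(1+C)$ is such that $h(x)/x^2$ is non-increasing. Then
$$h\Big(\sum x_i/\sqrt n\Big)\le h\Big(\big(\textstyle\sum x_i^2\big)^{1/2}\Big)\le\sum h(x_i),$$
so (M) holds with $K=1$. Thus (c) holds for $e^{x^p}-1$, $0<p<2$, and also for $\exp(x^2/\log(e+x))-1$.

## 3 Applications and Counterexamples

### 3.1 Moment conditions for independent sequences

The hypotheses of [6] involve the dilated costs $C(2x)$ and $C(4\sqrt2x)$. The dilation that is actually needed in a moment assumption on $X$ is determined by
$$\kappa=\limsup_{t,x\to\infty}\frac{g(tx)}{t^2g(x)}.\tag{3}$$
Writing $t=\sqrt t\cdot\sqrt t$ gives $\kappa\le\kappa^2$. Therefore either $\kappa=0$ or $\kappa\ge1$.

**Theorem 3.** *Let $C$ be a cost and $\lambda>0$. Consider the assertion that $T_c(\mu_n,\gamma)\to0$ for every standard $X$ with $\mathbf EC(\lambda|X|)<\infty$.*

(i) *It is true if* (A) *and* (B) *hold and $\lambda>\sqrt\kappa$.*

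(ii) *It is false if* (A) *fails, if* (B) *fails, or if $\lambda<\sqrt\kappa$.*

**Corollary 1.** *Let $C$ satisfy* (B) *and $\kappa=0$, and let $\mu$ be standard. The following are equivalent:*

- *$T_c(\mu_n,\gamma)\to0$;*
- *$T_c(\mu_n,\gamma)<\infty$ for some $n$;*
- *$\mathbf EC(\lambda|X|)<\infty$ for some $\lambda>0$.*

**Example 1.** Convexity and the doubling condition of [6] cannot replace (B). Fix $p>2$. Let $f$ be continuous, equal to $x^{p-1}$ on $[0,1]$, and alternately constant and proportional to $x^{p-1}$ on the subsequent intervals of a partition. Then $C(x)=\int_0^xf$ is convex, $C(x)\le x^p$, and $C(2x)\le2^pC(x)$.

If the intervals are long enough, then $C(x)/x^2$ has lower limit $0$ and upper limit $\infty$, so (B) fails. Theorem 3 gives a standard $X$ with $\mathbf EC(|X|)<\infty$ and $T_c(\mu_n,\gamma)\not\to0$. By doubling, all these distances are finite.

**Example 2.** Let $h(x)=x^2/\log(e+x)$ and $C=e^h-1$, so that $\kappa=1$. Take two symmetric standard laws for which, for large $x$,
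$$N(x)=h(x)+x\qquad\text{and}\qquad N(x)=h(x)\Big(1-\frac1{\log\log x}\Big),$$
respectively. Both have $\theta=1$, and both satisfy (L) by Lemma 3 below. The first has $\mathbf EC(|X|)<\infty$, so $T_c(\mu_n,\gamma)\to0$ by Remark 2.

For the second, fix $n$ and put $v=N(x)+\log2$. As $x\to\infty$,
$$h\big(\sqrt n(x-\sqrt{2v})\big)=nh(x)\big(1+O((\log x)^{-1/2})\big).$$
The lower bound (9) below then gives $T_c(\mu_n,\gamma)=\infty$ for every $n$.

**Example 3.** Let $b\ge1$, and suppose that $\log C(x)=x^2\,b^{\sin^2\sqrt{\log x}}/\log x$ for large $x$. Then (A) and (B) hold and $\kappa=b$. The upper limit in (3) is attained along $\sqrt{\log x}=\pi l$, $\sqrt{\log tx}=\pi(l+\frac12)$. So every number in $[1,\infty)$ is the critical dilation of some cost.

### 3.2 Convergence along a prescribed set

A polynomially bounded cost has $\kappa=0$. If it also satisfies (B), then by Corollary 1 one finite distance forces convergence. No growth bound beyond the polynomial ones preserves this conclusion.

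**Theorem 4.** *Let $\omega(x)\to\infty$ as $x\to\infty$. There is a convex cost $C$ satisfying* (A), (B) *and $C(x)\le x^{\omega(x)}$ for large $x$, with the following property. For every set $\Lambda$ of positive integers there is a symmetric standard law $\mu$ such that*
$$T_c(\mu_n,\gamma)<\infty\iff n\in\Lambda,$$
*and, if $\Lambda$ is infinite, $T_c(\mu_n,\gamma)\to0$ along $\Lambda$.*

For instance, the distance may be finite for $n=1$ only. It may also tend to zero along the primes and be infinite at all other $n$.

### 3.3 Strongly mixing and associated sequences

Theorems 4 and 5 of [6] impose decay rates on the strong mixing and Cox–Grimmett coefficients. For an $m$-dependent sequence these coefficients vanish beyond lag $m$. Even then, some of the costs allowed under independence are lost.

Let $\mathcal S$ be the class of strictly stationary centered sequences $(X_i)$ with $\mathbf EG(|X_1|)<\infty$ and $\sigma_n^2:=\mathbf ES_n^2\sim n$. In the next theorem, $\mu_n$ denotes the law of $S_n/\sigma_n$.

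**Theorem 5.** *For any cost $C$, the following are equivalent.*

(a) *$T_c(\mu_n,\gamma)\to0$ for every $m$ and every $m$-dependent sequence in $\mathcal S$.*

(b) *$T_c(\mu_n,\gamma)\to0$ for every associated $1$-dependent sequence in $\mathcal S$.*

(c) *Condition* (B) *holds and $\kappa=0$.*

For the cost of Example 2, a finite $C$-moment is therefore enough for independent sequences, but not for associated $1$-dependent ones.

## 4 Proofs

Call a sequence of non-negative variables $\xi_n$ *asymptotically uniformly integrable* (a.u.i.) if
$$\lim_{M\to\infty}\limsup_n\mathbf E(\xi_n-M)_+=0.$$
Sums of such sequences are a.u.i. If an a.u.i. sequence converges in law, then its means converge to the mean of the limit.

For $\lambda,\lambda'>1$ with $1/\lambda+1/\lambda'=1$, monotonicity gives
$$C(|x+y|)\le C(\lambda|x|)+C(\lambda'|y|).\tag{4}$$
The case $\lambda=2$ is the inequality used in [6]. Under (A), $\mathbf EC(\lambda'|Z|)<\infty$ for every $\lambda'$. Applying (4) to the quantile coupling, we obtain the following principle.

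$(\ast)$ *Assume* (A). *If $U_n\to Z$ in law and $C(\lambda|U_n|)$ is a.u.i. for some $\lambda>1$, then the law of $U_n$ tends to $\gamma$ in $T_c$.*

The counterexamples share one construction. Let $q$ be a measure on $[0,\infty)$ whose mass $|q|$ and second moment are both at most $1/4$, and let $\check q$ be its reflection. The *completion* of $q$ is the symmetric standard law
$$q+\check q+(\tfrac12-|q|)(\delta_a+\delta_{-a}),$$
where $a\in[1/\sqrt2,\sqrt2]$ is fixed by the variance.

The main estimate is the next lemma. Its truncation is in the spirit of Fuk and Nagaev [7], with a level that depends on the cost.

**Lemma 1.** *Assume* (A). *Let $X$ be centered and square integrable, and let it satisfy* (L). *Let $b\ge0$ and $0<\eta\le1$, with $\eta\theta<1$. Let $E_n$ be the event that at most $\eta n$ of $|X_1|,\dots,|X_n|$ exceed $b$. Then there are $\alpha>0$, $\rho>1$ and $y_0$ such that*
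$$\mathbf P(|Y_n|>y,\ E_n)\le n\mathbf P(|X|>\alpha y\sqrt n)+3G(y)^{-\rho}\qquad(n\ge1,\ y\ge y_0).\tag{5}$$
*Consequently $C(|Y_n|)\mathbf 1_{E_n}$ is a.u.i. Moreover, $C(\lambda|Y_n|)$ is a.u.i. whenever $\lambda\ge1$ and $\lambda^2\theta<1$.*

**Proof.** Choose $\eta<a<\beta<1/\theta$. Then choose $\varepsilon\in(0,1/2)$ and $\rho\in(1,2)$ such that
$$(1-2\varepsilon)^2a/\eta>\rho.$$
Put $u=g(y)$ and $\tau=y/\sqrt u$. Both tend to infinity with $y$, the latter by (A). Throughout the proof $y$ is large, and $o(\cdot)$ refers to $y\to\infty$, uniformly in $n$.

*Step 1: two tail bounds.* By (2), there is $t_0\ge1$ such that $N(x)\ge\beta g(tx)/t^2$ for $t,x\ge t_0$. Taking $t=y/x$ gives
$$\mathbf P(|X|\ge x)\le e^{-\beta x^2/\tau^2}\qquad(t_0\le x\le y/t_0).\tag{6}$$
For $y\ge1$, Markov's inequality gives $r^2G(y)\mathbf P(|X|>ry)\le L(r)+2\mathbf EX^2$. By (L), the right side is bounded for $r\ge r_0$, say. For $1/t_0\le r\le r_0$ we use (6) at $x=y/t_0$ instead. With $d=\min(1,\beta/t_0^2)$ and a constant $K$, this yields
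$$\mathbf P(|X|>ry)\le Kr^{-2}e^{-du}\qquad(r\ge1/t_0).\tag{7}$$

Let $V=\tau^{-1}|X|\mathbf 1_{\{|X|\le y/t_0\}}$. Then $V\to0$ almost surely as $y\to\infty$. Once $\tau\ge t_0$, (6) gives $\mathbf P(V\ge v)\le e^{-\beta v^2}$ for all $v\ge1$. Since $a<\beta$, uniform integrability implies
$$\mathbf Ee^{aV^2}\to1,\qquad\mathbf E\,V^2e^{6V}\to0.\tag{8}$$

*Step 2: truncation.* Set
$$T=y\max(1/t_0,\sqrt n/u),\qquad X_i'=X_i\mathbf 1_{\{|X_i|\le T\}},\qquad Y'=n^{-1/2}\sum_{i\le n}X_i'.$$
By (7), $n\mathbf P(|X|>T)\le Ku^2e^{-du}\le e^{-du/2}$.

Fix an integer $k\ge4/d$ and put $\alpha=\varepsilon/k$. The probability that at least $k$ of the $|X_i|$ exceed $T$ is at most $e^{-2u}$. If fewer than $k$ do, and $\max_i|X_i|\le\alpha y\sqrt n$, then $|Y_n-Y'|\le\varepsilon y$. To prove (5), it therefore remains to show that
$$\mathbf P(|Y'|>(1-\varepsilon)y,\ E_n)\le2e^{-\rho u}.$$

*Step 3: the case $u\le n$.* Put $s=6u/(y\sqrt n)$, so that $s\tau\le6$. We claim that
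$$\mathbf E\,X_1'^2e^{s|X_1'|}=o(\tau^2).$$
If $T=y/t_0$, this follows from (8). Otherwise $sT=6$, and the expectation is at most $e^6\mathbf EX^2$.

Since $X$ is centered, $|\mathbf EX_1'|\le\mathbf EX^2/T$. Hence $ns|\mathbf EX_1'|\le6u\,\mathbf EX^2/\tau^2=o(u)$. Also $ns^2=36u/\tau^2$. The inequality $e^z\le1+z+z^2e^{|z|}$ now gives $\log\mathbf Ee^{\pm s\sqrt nY'}\le o(u)$. Therefore
$$\mathbf P(|Y'|>y/2)\le2e^{-3u+o(u)}\le2e^{-\rho u}.$$

*Step 4: the case $u>n$.* For large $y$ we now have $T=y/t_0$ and $b\sqrt n\le b\sqrt u\le\varepsilon y$. On $E_n$, the Cauchy–Schwarz inequality, applied to the terms exceeding $b$, gives
$$|Y'|\le b\sqrt n+\sqrt\eta\,\Big(\sum_{i\le n}X_i'^2\Big)^{1/2}.$$
The event in question thus implies $\tau^{-2}\sum X_i'^2\ge(1-2\varepsilon)^2u/\eta$. By (8) and $n<u$, its probability is at most
$$(\mathbf Ee^{aV^2})^n\exp\big(-(1-2\varepsilon)^2au/\eta\big)\le e^{-\rho u}.$$
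This proves (5).

*Step 5: integration.* Let $R\ge\max(y_0,1)$. Integrating (5) against $dC(y)\le dG(y)$ over $(R,\infty)$ gives
$$\mathbf E\big(C(|Y_n|)\mathbf 1_{E_n}-C(R)\big)_+\le\alpha^{-2}L(\alpha\sqrt n)+\frac{3G(R)^{1-\rho}}{\rho-1}.$$
Hence $C(|Y_n|)\mathbf 1_{E_n}$ is a.u.i.

For $\lambda\ge1$, the cost $C(\lambda\,\cdot)$ satisfies (A). Its Lindeberg function is at most $\lambda^2L(r/\lambda)$, and its index (2) is at most $\lambda^2\theta$. Applying the result to this cost with $\eta=1$ proves the last assertion. ∎

**Lemma 2.** (i) *Suppose that $U$ or $-U$ is at least $x\sqrt n$ with probability at least $e^{-nv}$, where $\sqrt{2v}\le x$. Then*
$$T_c(\mathrm{law}\,U,\gamma)\ge\tfrac12e^{-nv}\,C\big(\sqrt n\,(x-\sqrt{2v})\big).\tag{9}$$
*For $U=Y_n$, the probability assumption holds with $v=N(x)+\log2$.*

(ii) *If $X$ is standard and $R\ge1$, then*
$$n\,\mathbf E\Big(C\Big(\frac{|X|}{4\sqrt n}\Big)-C(R)\Big)_+\le2\,\mathbf E\big(C(|Y_n|/2)-C(R)\big)_+.\tag{10}$$
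*In particular,* (L) *holds if $C(|Y_n|/2)$ is a.u.i.*

**Proof.** (i) We have $\mathbf P(Z>\sqrt{2nv})\le\frac12e^{-nv}$. So, in any coupling, $|U-Z|\ge\sqrt n(x-\sqrt{2v})$ with probability at least $\frac12e^{-nv}$. For $Y_n$, consider the more likely of the two events that all $X_i\ge x$ or that all $X_i\le-x$.

(ii) For $y\ge1$, consider the $n$ events
$$\big\{|X_i|>4y\sqrt n,\ \ |S_n-X_i|\le2\sqrt n,\ \ |X_j|\le2\sqrt n\text{ for all }j\ne i\big\}.$$
They are disjoint, and each implies $|Y_n|>2y$. By Chebyshev's inequality, each has probability at least $\frac12\mathbf P(|X|>4y\sqrt n)$. Integration against $dC(y)$ gives (10).

With $r=4\sqrt n$, it follows that
$$L(r)\le32\,\mathbf E\big(C(|Y_n|/2)-C(R)\big)_++C(R)\,r^2\mathbf P(|X|>r).$$
The last term tends to zero because $\mathbf EX^2<\infty$. Letting $n\to\infty$ and then $R\to\infty$ gives $L(4\sqrt n)\to0$. Since $L(r)/r^2$ is non-increasing, (L) follows. ∎

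**Lemma 3.** *Let $\lambda>0$.*

(i) *If* (B) *holds and $\mathbf EG(\lambda|X|)<\infty$, then* (L) *holds and $\theta\le\kappa/\lambda^2$.*

(ii) *If* (B) *fails, then some symmetric standard $X$ with $\mathbf EC(\lambda|X|)<\infty$ violates* (L).

**Proof.** (i) For $|X|>r\ge1/\lambda$, apply (B) to the pair $|X|/r\le\lambda|X|$. This gives
$$L(r)\le K\lambda^{-2}\,\mathbf E[G(\lambda|X|);|X|>r]\to0.$$
Also $G(\lambda x)\mathbf P(|X|\ge x)\to0$, so $N(x)\ge g(\lambda x)$ for large $x$. Comparing (2) with (3) gives $\theta\le\kappa/\lambda^2$.

(ii) Choose $1\le x_j\le y_j$ with $G(x_j)/x_j^2\ge4^jG(y_j)/y_j^2$. Then $y_j/x_j\ge2^j$ and $G(x_j)\ge4^jx_j^2$. Hence $x_j\to\infty$ and $C(x_j)\ge G(x_j)/2$.

Let $\mu$ be the completion of $\alpha\sum_j2^{-j}G(y_j)^{-1}\delta_{y_j/\lambda}$, with $\alpha>0$ small. Then $\mathbf EC(\lambda|X|)<\infty$. The numbers $r_j=y_j/(\lambda x_j)$ tend to infinity, and for large $j$,
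$$L(r_j)\ge r_j^2\,C(x_j)\,\frac{\alpha2^{-j}}{G(y_j)}\ge\alpha\lambda^{-2}2^{j-1}.\qquad∎$$

**Proof of Theorem 1.** (i) Choose $\lambda>1$ with $\lambda^2\theta<1$, and apply Lemma 1 and $(\ast)$.

(ii) Choose couplings with $\mathbf EC(|Y_n-Z|)\to0$. By (4), $C(|Y_n|/2)\le C(|Y_n-Z|)+C(|Z|)$. So $C(|Y_n|/2)$ is a.u.i., and Lemma 2 gives (L).

Suppose that $\theta>1$. Then there are $\rho>1$ and $t_j,x_j\to\infty$ such that
$$g(t_jx_j)\ge\rho^2t_j^2N(x_j).$$
By (A), $N(x_j)=o(x_j^2)$. Since $N(x_j)\ge2\log x_j$, we also have $G(t_jx_j)\ge x_j^{2t_j^2}$, and so $C(t_jx_j)\sim G(t_jx_j)$.

Apply (9) with $n=n_j=\lceil\rho t_j^2\rceil$, $x=x_j$ and $v=N(x_j)+\log2$. For large $j$ the argument of $C$ in (9) exceeds $t_jx_j$. Hence
$$T_c(\mu_{n_j},\gamma)\ge\tfrac14\exp\big((\rho^2-\rho-o(1))\,t_j^2N(x_j)\big)\to\infty,$$
a contradiction.

(iii) Let $T_c(\mu_n,\gamma)\to0$, and fix $x$ with $v=N(x)+\log2\le x^2/8$. By (9), $C(x\sqrt n/2)\le e^{nv}$ for large $n$. By monotonicity,
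$$\limsup_{y\to\infty}\frac{g(y)}{y^2}\le\frac{4(N(x)+\log2)}{x^2}.\tag{11}$$
If $\mu$ is not sub-Gaussian, the right side can be made arbitrarily small. ∎

**Proof of Theorem 2.** *Sufficiency.* Assume (c). We first show that $C(|Y_n|)$ is a.u.i. for every centered $X$ with $\mathbf EG(|X|)<\infty$, whatever its variance.

Take all the $x_i$ equal in (M), with $n=\lceil t^2\rceil$. Since $1+nx^2\le G(x)^n$, we get $G(tx)\le(1+K)^nG(x)^n$ for large $t$. Thus $\kappa\le1$. By Lemma 3, (L) holds and $\theta\le1$. Lemma 1, with $\eta=1/2$, shows that $C(|Y_n|)\mathbf 1_{E_n}$ is a.u.i. for every $b$.

Put $\varepsilon_b=\mathbf E[G(|X|);|X|>b]$, and take $b$ so large that $2K\,\mathbf EG(|X|)\sqrt{\varepsilon_b}<1$ and $\varepsilon_b\le1$. Use (M), and sum over the possible sets of more than $n/2$ indices at which $|X_i|>b$. This gives
$$\mathbf E[C(|Y_n|);E_n^c]\le\big(2K\,\mathbf EG(|X|)\sqrt{\varepsilon_b}\big)^n\to0.$$
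So $C(|Y_n|)$ is a.u.i. Together with the classical CLT and (A), this proves (b).

For (a), take a coupling $(X,X')$ of $\mu$ and $\nu$ with finite cost. Let $(Y_n,Y_n')$ be the normalized sum of $n$ independent copies of it. The previous result, applied to $X-X'$, shows that $\xi_n=C(|Y_n-Y_n'|)$ is a.u.i. We keep this coupling outside the event
$$H_n=\{|Y_n|\le R,\ |Y_n'|\le R\}$$
and change it on $H_n$. By the CLT, $\limsup_n\mathbf P(H_n^c)\le2e^{-R^2/2}$.

The laws of $Y_n$ and $Y_n'$ restricted to $H_n$ have the form $f_n\mu_n$ and $f_n'\nu_n$, where $0\le f_n,f_n'\le1$ vanish outside $[-R,R]$. Let $\pi_n$ be the quantile coupling of $\mu_n$ and $\nu_n$. Under $\pi_n$, $|x-y|\to0$ in probability. Hence the measure $f_n(x)f_n'(y)\,\pi_n(dx,dy)$ has cost tending to zero.

The marginals of this measure are dominated by $f_n\mu_n$ and $f_n'\nu_n$, and its mass is at least $1-2\mathbf P(H_n^c)$. The two leftover measures therefore have equal mass, at most $\mathbf P(H_n^c)$, and are supported in $[-R,R]$. We couple them arbitrarily. For every $M$, this gives
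$$\limsup_nT_c(\mu_n,\nu_n)\le2e^{-R^2/2}\big(C(2R)+M\big)+\limsup_n\mathbf E(\xi_n-M)_+.$$
Let $R\to\infty$, using (A), and then let $M\to\infty$. This proves (a).

*Necessity.* Let $q$ be a measure on $[0,\infty)$ with $\int(1+x)^2dq\le1/4$ and $\int C\,dq<\infty$. We claim that each of (a) and (b) implies
$$\limsup_n\int C\Big(\frac{x_1+\dots+x_n}{\sqrt n}\Big)\,dq^{\otimes n}<\infty.\tag{12}$$

Under (b), take for $\mu$ the completion of $q$. Under (a), take for $\mu$ the completion of $q$ translated by $+1$, and let $\nu=\frac12(\delta_1+\delta_{-1})$. Coupling $X$ with its sign shows that $T_c(\mu,\nu)<\infty$. Since $\nu_n$ is supported in $[-\sqrt n,\sqrt n]$, we have $T_c(\mu_n,\nu_n)\ge\mathbf EC((Y_n-\sqrt n)_+)$. This is at least the integral in (12), so the claim follows.

Apply (12) to $q=\delta_x/(4(1+x)^2)$. It gives
$$\limsup_{y\to\infty}g(y)/y^2\le x^{-2}\log\big(4(1+x)^2\big).$$
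Letting $x\to\infty$ proves (A).

Suppose that (M) fails. Then for each $j$ there are $n_j\ge j$ and points $x_{j1},\dots,x_{jn_j}$ violating (M) with $K=4^j$. Put
$$q=\sum_j\frac{2^{-j}}{8n_j}\sum_{i\le n_j}\frac{\delta_{x_{ji}}}{G(x_{ji})}.$$
Since $\int G\,dq=1/8$, (12) applies. In the expansion of $q^{\otimes n_j}$, keep the $n_j!$ terms which use each index $(j,i)$, $i\le n_j$, exactly once. The integral in (12) is then at least
$$n_j!\,\Big(\frac{2^{-j}}{8n_j}\Big)^{n_j}4^{jn_j}\ge\Big(\frac{2^j}{8e}\Big)^{n_j}\to\infty,$$
a contradiction.

Finally, suppose that (B) fails, and take $X$ from Lemma 3(ii) with $\lambda=1$. If (b) held, then convergence in law together with convergence of the means would make $C(|Y_n|)$ a.u.i. Lemma 2 would then give (L), which is false. As for (a), giving $X$ and $Z$ the same sign shows that $T_c(\mu,\gamma)<\infty$. So (a) and Theorem 1(ii) would also give (L). ∎

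**Proof of Theorem 3 and Corollary 1.** Part (i) follows from Lemma 3(i) and Theorem 1(i).

For (ii), suppose that the assertion is true. Apply it to the symmetric law on $\{0,\pm x\}$ with $\mathbf P(|X|=x)=x^{-2}$. Here $N(x)=2\log x$, so letting $x\to\infty$ in (11) gives (A). Lemma 3(ii) and Theorem 1(ii) then give (B).

Next, choose $t_j,x_j\to\infty$ along which the ratio in (3) tends to $\kappa$, with $g(x_j)\ge j^2$. Let $\mu$ be the completion of $\alpha\sum_j2^{-j}G(x_j)^{-1}\delta_{x_j/\lambda}$, with $\alpha$ small. Then $\mathbf EC(\lambda|X|)<\infty$ and $N(x_j/\lambda)\le(1+o(1))g(x_j)$. Hence $\theta\ge\kappa/\lambda^2$, and Theorem 1(ii) gives $\kappa\le\lambda^2$.

For the corollary, let $\kappa=0$ and put $\ell=\limsup_y g(y)/y^2$. By (3), $\ell\le\frac12g(x)/x^2$ for all large $x$. So $\ell$ is finite and $\ell\le\ell/2$, which is (A). Now the third statement of the corollary implies the first, by Theorem 3, and the first implies the second. If the second holds, then $\mathbf EC(|Y_n|/2)<\infty$ by (4), and (10) gives the third. ∎

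**Proof of Theorem 4.** *The cost.* Let $F_j\subset\{1,\dots,j\}$, $j\ge1$, be a sequence in which every finite set of positive integers occurs infinitely often. Let $x_0=2$, and choose $x_j\ge2x_{j-1}$ inductively. Each requirement below that $x_j$ be large depends only on $j$, $x_{j-1}$ and $\omega$. Put $\varepsilon_j=1/(8j)$ and
$$y_{jk}=(\sqrt k-\varepsilon_j)x_j,\qquad C(x)=x^2+\sum_j\sum_{k\in F_j}x_j^{4k}(x-y_{jk})_+^2.$$
The sum is locally finite, because $y_{jk}\ge x_j/2$. The function $C$ is convex, and $C(x)/x^2$ is non-decreasing, so (B) holds.

For $x_j/2\le x<x_{j+1}/2$, and $x_j$ large,
$$C(x)\le x^2(1+j^2x_j^{4j})\le x^{4j+3}.$$
We also take $x_j$ so large that $4j+3\le\min(\omega(x),\log x)$ for $x\ge x_j/2$. This gives the growth bound and (A).

*The law.* Given $\Lambda$, choose $j_1<j_2<\cdots$ with $F_{j_l}=\{1,\dots,l\}\setminus\Lambda$. Let $J=\{j_1,j_2,\dots\}$, and let $\mu$ be the completion of $\sum_{j\in J}x_j^{-4}\delta_{x_j}$.

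*The case $n\notin\Lambda$.* For all large $j\in J$ we have $n\in F_j$. In any coupling, and for all large $j\in J$, the event
$$\{Y_n=x_j\sqrt n,\ \ Z\le\varepsilon_jx_j-1\}$$
has probability at least $x_j^{-4n}-\mathbf P(Z>\varepsilon_jx_j-1)\ge\frac12x_j^{-4n}$. On this event $Y_n-Z\ge y_{jn}+1$, so the cost is at least $x_j^{4n}$. These events are disjoint, and each contributes at least $1/2$ to the expected cost. Hence $T_c(\mu_n,\gamma)=\infty$.

*The case $n\in\Lambda$.* We claim that in any coupling
$$\mathbf E\big(|Y_n-Z|-y_{jk}\big)_+^2\le x_j^{-4k-1}\qquad(j\ge1,\ k\in F_j).\tag{13}$$
Observe that either $j\notin J$ or $n\ne k$.

Split the summands according to whether $|X_i|$ is less than, equal to, or greater than $x_j$. This gives
$$Y_n=Y^-+x_jW/\sqrt n+Y^+,$$
where $W$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$. Since
$$\sqrt k-\frac k{\sqrt{k+1}}\ge\frac1{4\sqrt k}\ge2\varepsilon_j,$$
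the variable $(|Y_n-Z|-y_{jk})_+$ is at most
$$\Big(|Z|-\frac{\varepsilon_jx_j}2\Big)_++\Big(|Y^-|-\frac{\varepsilon_jx_j}2\Big)_++|Y^+|+x_j\Big(\frac{|W|}{\sqrt n}-\frac k{\sqrt{k+1}}\Big)_+.$$
It suffices to bound the second moment of each of these four terms by $x_j^{-4k-1}/16$.

Hoeffding's inequality gives $\mathbf P(|Y^-|>s)\le2\exp(-s^2/(2x_{j-1}^2))$, and $Z$ obeys the same bound. This handles the first two terms if $x_j$ is large. For the third, $\mathbf E(Y^+)^2\le4x_{j+1}^{-2}$, which is enough if $x_{j+1}$ is large.

The fourth term vanishes if $j\notin J$. It also vanishes if $n<k$, because then $|W|/\sqrt n\le\sqrt{k-1}\le k/\sqrt{k+1}$. So let $j\in J$ and $n>k$, and put $h=(\log x_j)^2$.

- Suppose $n\le h^2$. The term is non-zero only if $|W|\ge k+1$. Its second moment is therefore at most
$$x_j^2\,n\,(2nx_j^{-4})^{k+1}\le(2h^2)^{k+2}x_j^{-4k-2}.$$
- Suppose $n>h^2$. Since $\cosh s\le1+s^2$ for $|s|\le1$, we have $\mathbf Ee^{\pm hW/\sqrt n}\le\exp(2h^2x_j^{-4})\le2$. Using $w_+^2\le e^{hw}$ and $k/\sqrt{k+1}\ge1/2$, we bound the second moment by $4x_j^2e^{-h/2}$.

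Both bounds suffice when $x_j$ is large, and (13) follows.

Now use the quantile coupling. By (13), for all $n\in\Lambda$ the double series in $\mathbf EC(|Y_n-Z|)$ is dominated termwise by $\sum_j\sum_{k\in F_j}x_j^{-1}<\infty$. Hence $T_c(\mu_n,\gamma)<\infty$. Moreover $\mathbf E|Y_n-Z|^2\to0$, because $Y_n\to Z$ almost surely and $\mathbf EY_n^2=\mathbf EZ^2$. So every term of the series tends to zero. Dominated convergence gives $T_c(\mu_n,\gamma)\to0$ along $\Lambda$. ∎

**Proof of Theorem 5.** Assume (c). As in the proof of Corollary 1, (A) holds. By Lemma 3, the law of $X_1$ satisfies (L) and $\theta=0$.

Split the indices into residue classes modulo $m+1$. This writes $S_n$ as a sum of $m+1$ partial sums of independent copies of $X_1$. Let $Y^{(0)},\dots,Y^{(m)}$ be these sums, each divided by the square root of its number of terms. For large $n$,
$$C(2|S_n|/\sigma_n)\le\sum_{l=0}^mC\big(4(m+1)|Y^{(l)}|\big),$$
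and the right side is a.u.i. by Lemma 1. The CLT for stationary $m$-dependent sequences with finite variance, which goes back to [8], gives $S_n/\sigma_n\to Z$ in law. Now $(\ast)$ yields (a). Clearly (a) implies (b).

Assume (b). Independent sequences are associated and $1$-dependent, so Theorem 3 gives (A) and (B). Suppose that $\kappa\ne0$, so that $\kappa\ge1$. Choose $t_j\to\infty$ and an increasing sequence $x_j>1$ such that
$$g(x_j)\ge j^2,\qquad g(t_jx_j)\ge\tfrac9{10}t_j^2g(x_j).$$
As in the proof of Theorem 1, $C(t_jx_j)\sim G(t_jx_j)$.

Let the $\zeta_i$ be independent, equal to $x_j-1$ with probability $p_j=\alpha2^{-j}/G(x_j)$ for each $j$, and equal to zero otherwise. Take $\alpha$ so small that $6\mathbf E\zeta_1^2\le1$. Put $M_i=\max(\zeta_i,\zeta_{i+1})$ and
$$s^2=\operatorname{Var}M_1+2\operatorname{Cov}(M_1,M_2)\le1.$$
With independent symmetric signs $e_i$, independent of $(\zeta_i)$, define
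$$X_i=M_i-\mathbf EM_1+\sqrt{1-s^2}\,e_i.$$
This sequence is stationary and $1$-dependent, and $\sigma_n^2\sim n$. It is associated, since its terms are increasing functions of independent variables. Also $|X_i|\le\max(M_i,1)+1$, so $\mathbf EG(|X_1|)<\infty$. The sequence therefore belongs to $\mathcal S$.

Let $n=n_j$ be even, with $n_j\sim\frac32t_j^2$. If $\zeta_i=x_j-1$ for all even $i\le n$, then $S_n\ge n(x_j-3)$. This event has probability $e^{-nv}$, where
$$v=\tfrac12\log(1/p_j)=(\tfrac12+o(1))\,g(x_j)=o(x_j^2).$$
Apply (9) to $U=S_n/\sigma_n$, with $x=(x_j-3)\sqrt n/\sigma_n\sim x_j$. For large $j$ the argument of $C$ exceeds $t_jx_j$, and therefore
$$T_c(\mu_{n_j},\gamma)\ge\tfrac14\exp\Big(\big(\tfrac9{10}-\tfrac34-o(1)\big)t_j^2g(x_j)\Big)\to\infty.$$
This contradicts (b). Hence $\kappa=0$. ∎
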